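# How Many Environments Does Systematic Generalization Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In systematic generalization, an agent samples transitions from a few Markov decision processes and must then plan in every member of a large universe. All members lie within distance $\lambda$ of one sparse causal model. The known guarantee requires a training class whose environment-specific effects cancel exactly. How large must the class be if it is drawn at random, so that these effects cancel only in expectation? Consider $d$ state features, each with $n$ values and at most $Z$ causal parents. With polynomially many samples, we show that $\widetilde\Theta(d)$ environments are necessary and sufficient to plan within a constant factor of the unavoidable error, when the next-state features are conditionally independent. For arbitrary environments, learning the causal model to uniform accuracy $\epsilon$ takes $\widetilde\Theta(dn\lambda^2/\epsilon^2)$ of them, although the model has about $dn^{Z+1}$ parameters. Both rates require adaptive sampling. Non-adaptive methods, uniform sampling included, can need $n^Z$ times as many environments, up to logarithmic factors.

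## 1 Introduction

Causal models promise reinforcement learning (RL) agents knowledge that transfers to environments they have never visited. Mutti et al. (2023) formalized this promise as *systematic generalization*. Their agent learns a sparse causal transition model from $M$ training environments and uses it to plan anywhere in a universe. The guarantee rests on an *evenness* assumption: the deviations of the training environments from the causal model average to exactly zero.

Consider their example, in which each environment is a person. One can recruit people at random, but one cannot expect their peculiarities to cancel exactly at every state and action. Indeed, Mutti et al. attribute a plateau in their experimental error to imperfect evenness. Recruiting a person is also much more expensive than recording another transition. This raises a question that sample complexity does not address: how many randomly drawn environments does systematic generalization need?

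One might guess a constant number, since every environment is already close to the causal model. However, an environment can have dense dependencies, and its error can concentrate on the table entries that the planner will later combine. One might instead guess one environment per parameter. We show that this second guess is right for learning the model by uniform sampling. An adaptive agent does much better, because it can search for inputs at which the environments agree about each entry.

Our contributions are:

- (c1) an adaptive algorithm that needs no knowledge of the causal graph, and a matching lower bound on the number of environments needed for planning (§4.1);
- (c2) matching bounds for learning the causal transition model from arbitrary environments (§4.2);
- (c3) a separation between adaptive and non-adaptive sampling (§4.3).

| Goal | Adaptive | Non-adaptive |
|---|---|---|
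| Planning loss $O(\lambda H^2)$, product environments | $\widetilde\Theta(d)$ | $\widetilde\Omega(dn^Z)$, $\widetilde O(dn^{Z+1})$ |
| Model error $\epsilon\le c\lambda$ | $\widetilde\Theta(dn\lambda^2/\epsilon^2)$ | $\widetilde\Theta(dn^{Z+1}\lambda^2/\epsilon^2)$ |

*Table 1: Environments needed with horizon $H$ and a polynomial budget of $K$ samples, when $Z\ge2$, $C\le n^Z\le d/\log K$ and $\lambda Hn^Z\le1$. The non-adaptive upper bounds assume a known graph.*

## 2 Preliminaries

We write $c,C$ for positive absolute constants that may change between occurrences, and $\Delta_n$ for the simplex over $[n]$. Tildes hide logarithmic factors and powers of $Z$.

**Markov Decision Processes.** A discrete MDP has $d$ state features and $d_A\ge1$ action features, each with $n\ge2$ values. Put $D=d+d_A$. An *input* $x\in[n]^D$ is a state-action pair. We identify an environment with its kernel $Q(\cdot|x)$, and write $Q_j(x)=Q_j(\cdot|x)\in\Delta_n$ for the law of the $j$-th next-state feature. A *product environment* satisfies $Q(\cdot|x)=\bigotimes_jQ_j(x)$, where each factor may depend on all of $x$. We use the distance
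$$\|Q-Q'\|=\max_x\|Q(\cdot|x)-Q'(\cdot|x)\|_1 .$$
For a reward $r$ with values in $[0,1]$, $V^\pi_{Q,r}$ is the $H$-step value of policy $\pi$ from a fixed initial distribution.

**Distances between Products.** For a scale $0<s\le1$ and $p,q\in\Delta_n$, let
$$\Phi_s(p,q)=\sum_v\frac{(p_v-q_v)^2}{s^2(p_v+q_v)+s|p_v-q_v|},\qquad 0/0:=0 .$$

**Lemma 2.1.** *Let $S=\sum_j\Phi_s(p_j,q_j)$.*

1. *$\Phi_s$ is symmetric and jointly convex. It satisfies $\Phi_s(p,q)\le\|p-q\|_1/s$ and $\Phi_s(p,q)\le8\Phi_s(p,p')+8\Phi_s(p',q)$.*
2. *$\|\bigotimes p_j-\bigotimes q_j\|_1\le6s(1+S)$.*
3. *If $\|\bigotimes p_j-\bigotimes q_j\|_1\le s\le1/300$, then $S\le225$.*

Parts 2 and 3 are a form of the characterization of total variation between products by Avital et al. (2026); see also Smirnov (2026). We include a proof of this form. All proofs are in Appendix A.

## 3 Problem Formulation

### 3.1 The Universe

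A universe $\mathbb U$ is a countable set of environments. We keep the two structural assumptions of Mutti et al. on its *causal transition model* $P$.

**Assumption 1 ($Z$-sparseness).** $P$ is a product, and each $P_j(x)$ depends on at most $Z$ coordinates of $x$, where $1\le Z\le D$. These dependencies form the causal graph $\mathcal G$.

**Assumption 2 ($\lambda$-sufficiency).** $\|Q-P\|\le\lambda$ for every $Q\in\mathbb U$, where $0<\lambda\le1$.

### 3.2 A Random Class of Training Environments

The class consists of $M$ independent draws from an unknown distribution $\nu$ on $\mathbb U$. We impose evenness on $\nu$ instead of on the class.

**Assumption 3 (Evenness in expectation).** $\mathbb E_{Q\sim\nu}Q_j(x)=P_j(x)$ for all $j$ and $x$.

An *instance* is a triple $(\mathbb U,P,\nu)$ satisfying Assumptions 1–3. Mutti et al. also assume *diversity*, meaning that the dependency graphs of the class intersect in $\mathcal G$. Our upper bounds do not need it.

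### 3.3 Learning from the Class

The agent knows $Z$ and $\lambda$. It makes at most $K$ calls to a generative model, each naming a training environment and an input. It is *non-adaptive* if it chooses its inputs independently of the observed transitions. Afterwards it supplies a policy $\pi_r$ for each reward $r$, and incurs
$$\mathrm{Loss}=\sup_{Q\in\mathbb U,\;r}\big(V^*_{Q,r}-V^{\pi_r}_{Q,r}\big).$$

The standard simulation argument bounds the difference between a policy's values under $Q$ and $\widehat P$ by $\sum_{h=1}^H(H-h)\|Q-\widehat P\|/2$. Optimal planning in $\widehat P$ therefore gives
$$\mathrm{Loss}\le\tfrac12H^2\big(\lambda+\|\widehat P-P\|\big).\tag{1}$$
A loss of order $\min\{H,\lambda H^2\}$ is unavoidable even when $P$ is known. We measure performance against this floor, which is smaller than the term $2\lambda H^3dn^{2Z+1}$ of Mutti et al.

## 4 Environment Complexity Analysis

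We first treat planning, then model estimation, and finally non-adaptive sampling. Fix $\delta\in(0,1)$ and set
$$k=\min\{2Z,D\},\qquad E=d\binom Dkn^k,\qquad R=\lceil2\log E\cdot\log(2\log E)\rceil,$$
$$L=Z\log(DnM/\delta),\qquad\Lambda=RL,\qquad\ell=\log(e/\lambda).$$
Thus $\Lambda$ is $Z^2$ times logarithmic factors. In all lower bounds we assume $Z,d,H,K\ge2$ and $d_A\ge Zd/2$.

### 4.1 Environment Complexity of Systematic Generalization

The algorithm has two components. The first measures how much a batch of environments disagrees about each feature at given inputs.

**Definition 1.** A *certifier* with scale $s$ and budget $\rho$ receives a list of inputs and a fresh batch of environments. For each listed $x$ and each $j$, it returns a center $c_j(x)\in\Delta_n$ and a radius $\hat r_j(x)>0$. With probability at least $1-\delta/(2R)$, all of these satisfy
$$\Phi_s(P_j(x),c_j(x))\le\hat r_j(x)\le r_j(x).$$
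The functions $r_j\ge0$ must not depend on the list or the batch, and must satisfy $\sum_jr_j(x)\le\rho$ at every input. They need not be known.

The second component decides where to measure. A *cube* is a set of inputs obtained by fixing exactly $k$ coordinates. A *cell* is a pair $e=(j,\mathcal C)$ of a feature and a cube, so there are $E$ cells. A *configuration* is a tuple $(x,\mathcal C_1,\dots,\mathcal C_d)$ with $x\in\bigcap_j\mathcal C_j$. For a distribution $\mu$ on configurations, put $\mu_{(j,\mathcal C)}=\mu(\mathcal C_j=\mathcal C)$.

To *perturb* an input, redraw each coordinate uniformly, independently with probability $1/(2k)$. Let
$$\alpha=1-\frac1{2\log E},\qquad W=2(2k^2n)^k,\qquad T=\Big\lceil Wd^2\log\frac{2R(d+1)E}\delta\Big\rceil .$$

> **Algorithm 1: Causal Model Estimation by Agreement**
>
> 1. Reserve one environment as an *anchor*. From the others, form $R$ batches of size $m=\lfloor(M-1)/R\rfloor$. Set $\sigma_e=\rho$ for every cell.
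> 2. For each batch:
>    - Choose $\mu$ maximizing $\sum_e\sigma_e\mu_e^\alpha$.
>    - Draw $T$ configurations from $\mu$ and perturb their inputs, obtaining $x_1,\dots,x_T$.
>    - Run the certifier on these inputs with this batch.
>    - Whenever $x_t\in\mathcal C$, replace $\sigma_{(j,\mathcal C)}$ by $\min\{\sigma_{(j,\mathcal C)},\hat r_j(x_t)\}$.
> 3. For each $j$, choose any $\widehat P_j$ that depends on at most $Z$ coordinates and satisfies $\Phi_s(\widehat P_j(x),c_j(x))\le\hat r_j(x)$ for all recorded certificates. If none exists, choose arbitrarily.
> 4. Output $\widehat P=\bigotimes_j\widehat P_j$.

Two candidate models of a feature are both constant on a suitable cube through any given input. One good certificate in that cube forces them to be close there. The disagreement at a single input is bounded in total, so querying many uncertain cells together must resolve most of them.

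**Lemma 4.1.** *Given a certifier with scale $s$ and budget $\rho$, Algorithm 1 achieves $\|\widehat P-P\|\le Cs(1+\rho)$ with probability at least $1-\delta$.*

The logarithmic number of rounds matters, because each round consumes new environments. For product environments, we obtain a certifier by comparing the batch with the anchor.

**Theorem 4.2.** *Let $\nu$ be supported on product environments, and let $M\ge2R+1$. With probability at least $1-\delta$, planning in the output of Algorithm 1 gives*
$$\mathrm{Loss}\le C\lambda H^2\Big(1+\frac{d\Lambda}M\Big),$$
*using $K=\widetilde O\big((8Z^2n)^{2Z}nd^2M^3/\lambda^2\big)$ samples.*

The guarantee is statistical: we do not claim that the optimization steps run in polynomial time. The next result shows that the ratio $d/M$ is necessary.

**Theorem 4.3.** *For every agent, even one that is given $\mathcal G$, there is an instance with product environments on which*
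$$\mathbb E\,\mathrm{Loss}\ge c\min\Big\{H,\ \lambda H^2\Big(1+\min\Big\{n^Z,\frac d{M\log K}\Big\}\Big)\Big\}.$$

For $M\ge d/n^Z$, the optimal loss is thus $\lambda H^2\,\widetilde\Theta(1+d/M)$, until it saturates at $H$. Compensating for a shortage of environments requires a number of samples exponential in $d/M$.

The term involving $M$ already arises for one known reward, with $P$ itself as the test environment. The hard class is diverse with probability at least $1-2^{1-M}$, so diversity does not remove the obstruction. The hard training environments do have many non-causal edges.

### 4.2 Environment Complexity of Learning the Causal Transition Model

A second certifier, based on sample variances, handles arbitrary environments and drives the error to zero.

**Theorem 4.4.** *Let $M\ge2R+1$ and $\kappa=dn\ell\Lambda/M$. On every instance, Algorithm 1 achieves*
$$\|\widehat P-P\|\le C\lambda(\sqrt\kappa+\kappa)$$
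*with probability at least $1-\delta$, within the sample budget of Theorem 4.2. Conversely, for every agent and every finite budget, some instance has*
$$\mathbb E\|\widehat P-P\|\ge c\lambda\min\{1,\sqrt{dn/M}\}.$$

The lower bound holds for the error at a single input. Hence learning the entire causal model needs essentially no more environments than learning one of its next-state distributions. Combining the upper bound with (1) gives the following.

**Corollary 4.5.** *On every instance, $M=\widetilde O\big(dn(1+\lambda^2H^4/\epsilon^2)\big)$ environments suffice for $\mathrm{Loss}\le\lambda H^2/2+\epsilon$ with probability at least $1-\delta$.*

For loss $O(\lambda H^2)$ with non-product environments, this leaves a factor $n$ between our upper and lower bounds.

### 4.3 Environment Complexity of Non-Adaptive Sampling

**Theorem 4.6.** *Let $A=\min\{n^Z,d/\log K\}$, and suppose $\lambda HA\le1$. For every non-adaptive agent, even one that is given $\mathcal G$, each of the following holds on some instance with product environments:*
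$$\mathbb E\,\mathrm{Loss}\ge c\lambda H^2\min\Big\{A,\sqrt{\frac{dA}{M\log K}}\Big\},\qquad
\mathbb E\|\widehat P-P\|\ge c\lambda\min\Big\{A,\sqrt{\frac{dnA}{M\log K}}\Big\}.$$

The proof also covers the two-stage algorithm of Mutti et al. Their second stage estimates each table entry from the mixture of the class, with uniform values for the non-parent coordinates. Given the graph, this estimator matches the second bound in the regime of Table 1.

**Proposition 4.7.** *Let $\kappa'=dn\min\{n^Z,d\}\,\ell L/M$. Given $\mathcal G$ and $\widetilde O(dn^ZM^2/\lambda^2)$ samples, the mixture estimator satisfies $\|\widehat P-P\|\le C\lambda(\sqrt{\kappa'}+\kappa')$ with probability at least $1-\delta$.*

## 5 Related Work

**Causal RL and Invariance.** Mutti et al. (2023) count transitions from a class that is even by design. The number of environments has been studied for identifying invariant features (Peters et al. 2016; Zhang et al. 2020). Chen et al. (2022) study environment complexity in a Gaussian model, and also spend fresh environments in successive rounds. Our lower bounds have a different cause, since they persist when the causal parents are known.

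**Factored MDPs.** Rosenberg and Mansour (2021) learn an exactly factored MDP of unknown structure by maintaining consistent candidate scopes. Our use of unions of two scopes follows that line of work. Lu et al. (2024) treat one approximately factored MDP, with a bias term that does not vanish with more data. We quantify how additional environments remove the bias.

**Misspecification.** Du et al. (2020) and Lattimore et al. (2020) show that subexponential query budgets amplify uniform misspecification in linear models. Our hidden keys adapt their needle-in-a-haystack idea to a population that is exactly unbiased at every input. Amortila et al. (2024) avoid amplification under a bounded density ratio over whole inputs, which can be exponential in $D$ here. These works do not consider a trade-off with the number of environments.

**Design and Combinatorics.** Our use of a design's optimality condition is in the tradition of Kiefer and Wolfowitz (1960). Rounds of queries to feasible solutions also appear in stochastic packing (Maehara and Yamaguchi 2017). The passage to a spread subfamily in Lemma A.1 comes from the sunflower literature (Alweiss et al. 2021). The lower bounds use Assouad's method (Tsybakov 2009).

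## A Proofs

### Proofs of Section 2

**Proof of Lemma 2.1.** Put $\bar p=(p+q)/2$, $u=(p-q)/(p+q)$ and $\psi(t)=t^2/(1+|t|)$. Expectations are under $\bar p$ unless indicated. Then $\mathbb Eu=0$ and $\Phi_s=2\mathbb E\psi(u/s)$.

*Part 1.* Symmetry and the $L_1$ bound are immediate. Each summand $\phi(p_v,q_v)$ is a perspective of the convex function $\psi$, so it is jointly convex.

For the last claim, take $a,a',a''\ge0$, and assume by symmetry that $t=|a-a'|\ge|a'-a''|$. The function $h(y)=y^2/(s^2a+sy)$ is increasing, and $s^2(a+a')+st\le2(s^2a+st)$. Hence
$$\phi(a,a'')\le h(2t)\le4h(t)\le8\phi(a,a').$$

*Part 2.* The claim is trivial for $s>1/2$. Otherwise let $u'$ be $u\mathbf 1\{|u|\le s\}$ minus its mean. Since $|u'|\le1$, $p'=\bar p(1+u')$ is a distribution. From $\psi(t)\ge\frac12\min\{|t|,t^2\}$ we get
$$\|p-p'\|_1\le2\mathbb E|u|\mathbf 1\{|u|>s\}\le2s\Phi_s,\qquad \mathrm{KL}(p'\|\bar p)\le\mathbb Eu'^2\le s^2\Phi_s .$$
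Subadditivity and Pinsker's inequality give $\|\bigotimes p_j-\bigotimes\bar p_j\|_1\le2sS+s\sqrt{2S}$. The same holds for the $q_j$. Add the two bounds and use $2\sqrt{2S}\le2S+1$.

*Part 3.* Write $\Phi_j=\Phi_s(p_j,q_j)$, which is at most 1 by Part 1. Suppose $S>225$. By discarding coordinates we may assume $225<S\le450$. Let
$$t=1/15,\qquad w_j=\frac{u_j}{s+|u_j|},\qquad a_j=\mathbb E_{p_j}e^{itw_j},\qquad b_j=\mathbb E_{q_j}e^{itw_j}.$$
We have $2\mathbb Eu_jw_j=s\Phi_j$ and $\mathbb E_{q_j}w_j^2\le\Phi_j$. Thus $|b_j-1|\le t$ and $\prod|b_j|\ge\prod(1-t^2\Phi_j/2)\ge e^{-2}$.

Next, $a_j-b_j=2\mathbb E[u_j(e^{itw_j}-1)]$ differs from $its\Phi_j$ by at most $t^2s\Phi_j/2$. So $z_j=a_j/b_j-1$ satisfies $|z_j-its\Phi_j|\le ts\Phi_j/4$, and $\sum|z_j|\le\frac54tsS\le\frac18$. It follows that
$$\Big|\prod a_j-\prod b_j\Big|\ge e^{-2}\Big(\Big|\sum z_j\Big|-\Big(\sum|z_j|\Big)^2\Big)\ge\frac{tsS}{2e^2}>s .$$
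The left side is at most $\|\bigotimes p_j-\bigotimes q_j\|_1$, a contradiction. ∎

### Proofs of Section 4.1: The Design

Write $\tilde x$ for a perturbation of $x$.

**Lemma A.1.** *Given $W$ cubes $\mathcal C_t$, not necessarily distinct, and points $x_t\in\mathcal C_t$, some index $t$ satisfies $\Pr(\tilde x_t\in\bigcup_{t'\ne t}\mathcal C_{t'})\ge1/12$.*

**Proof.** Describe each cube by its $k$ literals, that is, coordinate-value pairs. Put $\omega=2k^2n$ and $q=1/(2kn)$. Let $I(S)$ index the cubes whose literals include $S$. Choose $S$ inclusion-maximal subject to $|I(S)|\ge W\omega^{-|S|}$. Then $|S|\le k$ and $|I(S)|\ge2$.

Fix $t\in I(S)$. For $i\in I'=I(S)\setminus\{t\}$, let $F_i$ be the literals of $\mathcal C_i$ outside $S$. By maximality and $|I'|\ge|I(S)|/2$, a uniform $i'\in I'$ satisfies $\Pr(S'\subseteq F_{i'})\le2\omega^{-|S'|}$ for every $S'$.

Let $\mathcal A_i$ be the event that every coordinate in $F_i$ is redrawn to its prescribed value. These events have equal probabilities, and
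$$\Pr(\mathcal A_i\cap\mathcal A_{i'})\le\Pr(\mathcal A_i)^2q^{-|F_i\cap F_{i'}|},\qquad
\mathbb E_{i'}q^{-|F_i\cap F_{i'}|}\le2\sum_{S'\subseteq F_i}(q\omega)^{-|S'|}\le2(1+1/k)^k\le2e .$$
By the second moment method, some $\mathcal A_i$ occurs with probability at least $1/(2e)$. Independently, no coordinate of $S$ is redrawn with probability at least $1/2$. Finally, $1/(4e)>1/12$. ∎

**Lemma A.2.** *Fix $\mu$ and functions $r_j\ge0$ with $\sum_jr_j\le\rho$. With probability at least $1-\delta/(2R)$, the inputs $x_1,\dots,x_T$ of a round meet every cube, and*
$$\sum_{(j,\mathcal C)}\mu_{(j,\mathcal C)}\min_{t:\,x_t\in\mathcal C}r_j(x_t)\le37\rho .$$

**Proof.** Let $\tilde\mu$ be the law of a perturbed input, and let $\eta=1/(Wd^2)$. Call a cube $\mathcal C$ *buried* in a set $\mathcal B$ if $\tilde\mu(\mathcal C\setminus\mathcal B)<\eta$. We first show that
$$\beta:=\mu(\mathcal C_j\text{ is buried in }\mathcal B)\le12\tilde\mu(\mathcal B)+13/d .\tag{2}$$
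Draw $Wd$ independent copies of $(x,\mathcal C_j)$ from $\mu$. Let $\pi_i$ be the conditional probability that a perturbation of the $i$-th point lies in a buried cube of another copy. By Lemma A.1, fewer than $W$ copies have both a buried cube and $\pi_i<1/12$. By symmetry, $\mathbb E\pi_i\ge(\beta-1/d)/12$. On the other hand, the perturbed point has law $\tilde\mu$ and is independent of the other copies. Hence $\mathbb E\pi_i\le\tilde\mu(\mathcal B)+Wd\eta$, which proves (2).

Now let $\mathcal B_{jl}=\{x:r_j(x)>l\rho/d\}$ for $l=0,\dots,d$. Except with probability $(d+1)Ee^{-\eta T}\le\delta/(2R)$, the sample meets $\mathcal C\setminus\mathcal B_{jl}$ whenever $\mathcal C$ is not buried in $\mathcal B_{jl}$. Since $\mathcal B_{jd}=\emptyset$ and $\tilde\mu(\mathcal C)\ge(2kn)^{-k}\ge\eta$, it meets every cube.

On this event, the minimum of $r_j$ over the sampled points of $\mathcal C$ can exceed $l\rho/d$ only if $\mathcal C$ is buried in $\mathcal B_{jl}$. By (2), the sum in the statement is at most
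$$\sum_j\frac\rho d\sum_{l=0}^{d-1}\Big(12\tilde\mu(\mathcal B_{jl})+\frac{13}d\Big)\le\sum_j\Big(12\,\mathbb E_{\tilde\mu}r_j+\frac{25\rho}d\Big)\le37\rho .\qquad∎$$

**Proof of Lemma 4.1.** With probability at least $1-\delta$, the certifier and Lemma A.2 succeed in every round. We work on this event. Define
$$\Psi(\sigma)=\max_\mu\sum_e\sigma_e\mu_e^\alpha .$$
Consider a round that uses the maximizer $\mu$ and changes $\sigma$ to $\sigma'\le\sigma$. Every $\mu_e$ is positive, because $\sigma_e>0$ and $t^\alpha$ has infinite slope at zero. First-order optimality gives, for every distribution $\mu'$ on configurations,
$$\sum_e\sigma_e\mu_e^{\alpha-1}\mu'_e\le\Psi(\sigma).\tag{3}$$

Lemma A.2 gives $\sum_e\sigma'_e\mu_e\le37\rho$. If $\mu_e\ge E^{-2}$, then $\mu_e^\alpha\le\exp(1)\mu_e$. Otherwise $\mu_e^\alpha\le1/E$, since $\alpha\ge1/2$. As $\sigma'_e\le\rho$, we obtain $\sum_e\sigma'_e\mu_e^\alpha\le102\rho$. Hölder's inequality and (3) now yield
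$$\sum_e\sigma'_e(\mu'_e)^\alpha\le\Big(\sum_e\sigma'_e\mu_e^{\alpha-1}\mu'_e\Big)^\alpha\Big(\sum_e\sigma'_e\mu_e^\alpha\Big)^{1-\alpha}\le\Psi(\sigma)^\alpha(102\rho)^{1-\alpha}.$$
Thus $\Psi(\sigma')/(102\rho)\le(\Psi(\sigma)/(102\rho))^\alpha$. Initially $\Psi\le E\rho$, and $\alpha^R\le1/(2\log E)$. So at termination $\Psi\le102\rho E^{\alpha^R}\le170\rho$.

Step 3 is feasible, since $P_j$ satisfies its constraints. Fix any input $x$. For each $j$, choose a cube $\mathcal C_j\ni x$ that fixes the parents of both $P_j$ and $\widehat P_j$. Every cube has been sampled and all radii are at most $\rho$, so $\sigma_{(j,\mathcal C_j)}$ is the radius of a certificate at some point of $\mathcal C_j$. Both models are constant on this cube and satisfy that certificate. By Lemma 2.1(1),
$$\sum_j\Phi_s(\widehat P_j(x),P_j(x))\le16\sum_j\sigma_{(j,\mathcal C_j)}\le16\Psi(\sigma)\le C\rho .$$
The middle inequality uses the point mass on $(x,\mathcal C_1,\dots,\mathcal C_d)$. Lemma 2.1(2) finishes the proof. ∎

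### Proofs of Sections 4.1–4.3: Upper Bounds

Both certifiers draw $\lceil Cnm^2L/\lambda^2\rceil$ transitions at each listed input from each environment they use. By Hoeffding's inequality and a union bound over subsets of $[n]$, all empirical marginals in a round are then within $\lambda/m$ in $L_1$, except with probability $\delta/(4R)$. Multiplying by $RT(m+1)$ gives the stated budget.

We have $m\ge\max\{2,M/(3R)\}$. Every union bound below contributes a logarithm of order at most $L$.

**Proof of Theorem 4.2.** The claim is trivial for $\lambda>1/300$. Otherwise take $s=\lambda$ and condition on the anchor $Q^0$. Define
$$a_j(x)=\mathbb E_{Q\sim\nu}\Phi_\lambda(Q^0_j(x),Q_j(x)).$$
Convexity and Assumption 3 give $\Phi_\lambda(Q^0_j(x),P_j(x))\le a_j(x)$. Parts 1 and 3 of Lemma 2.1 give $\sum_ja_j(x)\le3600$.

The variable averaged in $a_j(x)$ lies in $[0,2]$, and the batch is independent of the listed inputs. By Bernstein's inequality, its batch average $\bar a_j(x)$ satisfies
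$$a_j\le2\bar a_j+CL/m,\qquad\bar a_j\le2a_j+CL/m$$
at all listed inputs, except with probability $\delta/(4R)$.

Let $\hat a_j$ be the same average computed from empirical marginals. Each empirical marginal is within $1/m$ of the true one in $\Phi_\lambda$. By Lemma 2.1(1), $\hat a_j+L/m$ and $a_j+L/m$ therefore agree up to absolute factors.

Return the anchor's empirical marginal as $c_j(x)$, and $\hat r_j(x)=C(\hat a_j(x)+L/m)$. This is a certifier with $r_j=C'(a_j+L/m)$ and budget $O(1+dL/m)$. Apply Lemma 4.1 and (1). ∎

For arbitrary environments, one environment can shift every marginal by order $\lambda$. Evenness nevertheless limits the variances.

**Lemma A.3.** *For every $x$ there are $b_{jv}(x)\ge0$ with $\sum_{j,v}b_{jv}(x)\le\ell$ and*
$$\operatorname{Var}_\nu Q_j(v|x)\le\lambda^2\big(P_j(v|x)+b_{jv}(x)\big).$$

**Proof.** Suppress $x$. The measure $\Gamma=\mathbb E_\nu(P-Q)^+$ on next states satisfies $\Gamma\le P$ and has mass $a\le\lambda/2$. We may assume $a>0$. Write $\Gamma_j$ for its marginals. By evenness,
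$$\mathbb E|Q_j(v)-P_j(v)|=2\mathbb E(P_j(v)-Q_j(v))^+\le2\Gamma_j(v).$$
Since $|Q_j(v)-P_j(v)|\le\lambda/2$, the variance is at most $\lambda\Gamma_j(v)$. So we may take $b_{jv}=(\Gamma_j(v)/\lambda-P_j(v))^+$.

Let $F(y)=\#\{j:b_{jy_j}>0\}$ and $f=\mathbb E_PF$. As $P$ is a product, $\mathbb E_Pe^F\le e^{(e-1)f}$. Jensen's inequality under $\Gamma/a$ gives
$$\int F\,d\Gamma\le a\log\frac{\mathbb E_Pe^F}a\le a(e-1)f+a\log\frac1a\le\lambda f+\lambda\ell .$$
Hence $\sum_{j,v}b_{jv}=\lambda^{-1}\int F\,d\Gamma-f\le\ell$. ∎

**Lemma A.4.** *Let $p_j\in\Delta_n$ and $b_{jv}\ge0$, with $\sum b_{jv}\le\beta$ and $\beta\ge1$. Suppose $h_{jv}=C\lambda(\sqrt{(p_{jv}+b_{jv})\tau}+\tau)$ and $s=\lambda(\sqrt{dn\beta\tau}+dn\beta\tau)\le1$. Then*
$$\sum_j\max\{\Phi_s(p_j,q):q\in\Delta_n,\ |q_v-p_{jv}|\le h_{jv}\ \forall v\}=O(1).$$

**Proof.** We have $h_{jv}\le2\max\{h',h''\}$, where $h'=C\lambda\sqrt{p_{jv}\tau}$ and $h''=C\lambda(\sqrt{b_{jv}\tau}+\tau)$. The corresponding summand of $\Phi_s$ is at most $4h'^2/(s^2p_{jv})$ if $h'\ge h''$, and at most $2h''/s$ otherwise. By Cauchy–Schwarz, the total is
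$$O\Big(\frac{\lambda^2dn\tau}{s^2}+\frac\lambda s\big(\sqrt{dn\beta\tau}+dn\tau\big)\Big)=O(1).\qquad∎$$

**Proof of Theorem 4.4, upper bound.** Take $s=\lambda(\sqrt\kappa+\kappa)$. The claim is trivial if $s>1$.

We use the following fact about $m\ge2$ i.i.d. variables with variance $V$, lying in an interval of length $\lambda$. For $t\ge1$, with probability at least $1-e^{-t}$, the sample mean has error at most $C(\sqrt{Vt/m}+\lambda t/m)$, and the sample standard deviation is within $C\lambda\sqrt{t/m}$ of $\sqrt V$. These are Bernstein's inequality and Theorem 10 of Maurer and Pontil (2009).

Apply this to the values $Q_j(v|x)$ across the batch. Replacing them by their empirical estimates changes both statistics by $O(\lambda/m)$. Let $c_j(x)$ be the resulting mean vector and $\hat V_v$ the resulting sample variances. Return as $\hat r_j(x)$ the maximum of $\Phi_s(q,c_j(x))$ over those $q\in\Delta_n$ with
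$$|q_v-c_j(x)_v|\le C\big(\sqrt{\hat V_vL/m}+\lambda L/m\big)\quad\text{for all }v.$$

With probability at least $1-\delta/(2R)$, each such box contains $P_j(x)$. On the same event, by Lemma A.3, it lies inside the box of Lemma A.4 with $p_j=P_j(x)$, $\beta=\ell$ and $\tau=\Lambda/M$. Let $r_j(x)$ be 16 times the $j$-th maximum in that lemma. Then $\hat r_j\le r_j$ by Lemma 2.1(1), and the budget is $O(1)$. Apply Lemma 4.1. ∎

**Proof of Proposition 4.7.** Fix $x$. Average $Q_j(v|x')$ over uniform inputs $x'$ that agree with $x$ on the parents of $j$. Under $\nu$, this average has mean $P_j(v|x)$ and lies in an interval of length $\lambda$. By Jensen's inequality, its variance is at most $\lambda^2(P_j(v|x)+\bar b_{jv})$, where $\bar b_{jv}$ is the same average of $b_{jv}(x')$.

The conditioning event has probability at least $n^{-Z}$. Therefore
$$\sum_v\bar b_{jv}\le\min\Big\{\ell,\ n^Z\,\mathbb E_{x'\text{ uniform}}\sum_vb_{jv}(x')\Big\},\qquad\text{so}\qquad\sum_{j,v}\bar b_{jv}\le\ell\min\{d,n^Z\}.$$
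The stated budget estimates each of the at most $dn^{Z+1}$ mixture entries within $\lambda/M$. Apply Bernstein's inequality over the $M$ environments to all entries. Then apply Lemma A.4 with $\tau=L/M$, followed by Lemma 2.1(2). As before, the claim is trivial if the scale exceeds 1. ∎

### Proofs of Sections 4.1–4.3: Lower Bounds

One construction gives all the bounds that depend on $M$. Label feature values $0,\dots,n-1$, and put $N=n^Z\ge4$. The parameters are positive integers $B,b,g$ with $J:=Bb\le d/2$, a number of symbols $u\in\{1,n-1\}$, and a bias $\gamma\in(0,1/2]$. Set
$$w=\min\Big\{\frac\lambda{4gB},\frac1{2HJ}\Big\},\qquad\text{so that}\qquad Jw=\min\Big\{\frac{\lambda b}{4g},\frac1{2H}\Big\}.\tag{4}$$

**The causal model.** The state has $J$ *sensors*, arranged in $B$ ordered blocks of size $b$. Each sensor has a memory feature, which becomes 1 if the sensor or the memory is currently nonzero, and 0 otherwise. Any remaining features become 0. The initial state is zero, and the reward is 1 exactly at nonzero states. A nonzero state never returns to zero.

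Sensor $j$ has its own $Z$ action features, with joint value $x_j\in[N]$. Fix $\lfloor N/2\rfloor$ disjoint pairs in $[N]$, and a function $\chi:[N]\to\{\pm1\}$ taking opposite signs on each pair. Draw, independently and uniformly, a pair $a_j$ (the *key*) and signs $\theta_{jv}$ for $v\in[u]$. Sensor $j$ is *matched* if $x_j\in a_j$. Define
$$P_j(v|x)=\mathbf 1\{x_j\in a_j\}\,\frac w{2u}\big(1+\gamma\theta_{jv}\chi(x_j)\big),\qquad v\in[u],$$
with the remaining mass on 0. This model is $Z$-sparse.

**The environments.** To draw from $\nu$, choose uniformly an *owned block*, a symbol $v_0\in[u]$, and a direction, left or right. For each $j$ in the owned block, draw an independent sign $\xi_j$ with mean $\gamma\theta_{jv_0}$.

At a given input, a matched sensor is *open* if at least $g$ matched sensors of its block precede it in the chosen direction. Otherwise it is *closed*. Sensors transition independently:

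- Unmatched and open sensors follow $P_j$.
- A closed sensor in the owned block outputs $v_0$ with probability $Bw(1+\xi_j\chi(x_j))/2$, and 0 otherwise.
- Every other closed sensor outputs 0.

Let $\mathbb U$ consist of these environments and $P$. Averaging over the block, symbol and signs gives Assumption 3. Each block has at most $g$ closed sensors. A closed sensor contributes $L_1$ error at most $2Bw$ in the owned block, and at most $2w$ elsewhere. So $\|Q-P\|\le4gBw\le\lambda$.

**Diversity.** The non-causal parents of a sensor are disjoint for the two directions. To make every causal edge present in every environment, replace $Q_j$ by $(1-\zeta)Q_j+\zeta P_j$ for a sufficiently small $\zeta>0$. This preserves evenness and the $L_1$ bounds above. The class is then diverse whenever both directions occur. For a fixed finite budget, expected errors are continuous in $\zeta$, so it suffices to analyze $\zeta=0$.

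**Lemma A.5.** *Suppose $\gamma^2M\le Bu/64$ and one of the following holds:*

- *(a) $g>b$;*
- *(b) $g\ge\max\{\log_2(16K),17b/N\}$, and either $B\ge16M$ or the agent is non-adaptive.*

*Then, averaging over the keys and signs, $\mathbb E\|\widehat P-P\|\ge\gamma Jw/16$. If $u=1$, also $\mathbb E\,\mathrm{Loss}\ge\gamma JwH^2/32$.*

**Proof.** *Step 1: each sign is hard to guess.* Fix $(j,v)$. After sampling ends, reveal all keys and all entries of $\theta$ except $\theta_{jv}$. We claim that every guess of $\theta_{jv}$ errs with probability at least $1/4$.

Consider a modified experiment in which the sensors in the block of $j$ never open. The two experiments can be coupled to coincide outside the event $\mathcal O$ that some query matches at least $g$ sensors of that block.

In the modified experiment, $\theta_{jv}$ affects only the signs $\xi_j$ of environments that own this block and have symbol $v$. Their expected number is $M/(Bu)$. Each contributes divergence $\gamma\log\frac{1+\gamma}{1-\gamma}\le3\gamma^2$. By data processing, the observations under the two values of $\theta_{jv}$ have KL divergence at most $3/64$. By Pinsker's inequality, every guess errs with probability more than $0.42$.

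It remains to show $\Pr(\mathcal O)\le1/8$ in the modified experiment. Under (a), the event is impossible. Under (b), a query independent of the block's keys matches its sensors independently, each with probability at most $3/N$. It triggers $\mathcal O$ with probability at most
$$\Big(\frac{3eb}{Ng}\Big)^g\le2^{-g}\le\frac1{16K}.\tag{5}$$
This settles the non-adaptive case. If $B\ge16M$, the block has an owner with probability at most $1/16$. When it has none, its sensors always output 0, so even adaptive queries are independent of its keys. Then (5) applies again, and the claim follows.

*Step 2: estimation.* Let $x^*$ have state zero and match every key with $\chi=+1$. Let $y^{jv}$ be the state in which sensor $j$ equals $v$ and everything else is zero. Then
$$P(y^{jv}|x^*)=\pi_j\frac w{2u}(1+\gamma\theta_{jv}),$$
where $\pi_j\ge1/2$ is the probability that the other sensors output 0. Both $x^*$ and $\pi_j$ are determined by the revealed information.

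Guess the sign whose value is nearer to $\widehat P(y^{jv}|x^*)$. A wrong guess implies an error of at least $\gamma w/(4u)$ on this outcome. Summing over the $Ju$ outcomes and using Step 1 proves the first bound.

*Step 3: planning.* Take $u=1$ and test in $P$. Sample in advance the action $x^t$ that the policy would play in state zero at step $t$. Let $F_t$ count the sensors with $\chi(x^t_j)\ne\theta_{j1}$. By Step 1, $\mathbb EF_t\ge J/4$.

The optimal action makes each sensor nonzero with probability $p^*=w(1+\gamma)/2$. No action does better on any sensor, and a wrong sign loses at least $\gamma w$. The policy's probability of remaining at zero for $h$ transitions therefore exceeds the optimal policy's by at least
$$(1-p^*)^{Jh}\,\gamma w\sum_{t\le h}F_t\ge\frac{\gamma w}2\sum_{t\le h}F_t .\tag{6}$$
Summing over $h=1,\dots,H-1$ gives expected loss at least $\gamma JwH(H-1)/16\ge\gamma JwH^2/32$. ∎

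**Proof of Theorem 4.3.** Suppose $d\ge32M$. Take $u=1$, $\gamma=1/2$, $B=16M$, $b=\lfloor d/(2B)\rfloor$, and the least $g$ allowed in (b). Then $b/g\ge c\min\{N,d/(M\log K)\}$. Lemma A.5 and (4) give the term involving $M$.

It remains to prove the floor $c\min\{H,\lambda H^2\}$, which also covers $d<32M$. Use one sensor and $w=\min\{\lambda,1/(2H)\}$. Let it output 1 with probability $w/2$ under $P$, and with probability $w(1\pm\chi(x_1))/2$ under two environments $Q^\pm$. Let $\nu$ be uniform on these two. Each action has the wrong sign in one of them, so (6) with $J=\gamma=1$ gives loss at least $cwH^2$. Choose the harder of the two instances. ∎

**Proof of Theorem 4.4, lower bound.** Estimation does not involve the horizon, so use $H=2$ in (4). Take
$$b=1,\qquad g=2,\qquad B=\lfloor d/2\rfloor,\qquad u=n-1,\qquad\gamma=\min\{1/2,\sqrt{Bu/(64M)}\}.$$
Condition (a) holds and $Jw=\lambda/8$. Apply Lemma A.5. ∎

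**Proof of Theorem 4.6.** Take
$$g=\lceil\log_2(16K)\rceil,\qquad b=\min\{\lfloor gN/17\rfloor,\lfloor d/2\rfloor\},\qquad B=\lfloor d/(2b)\rfloor,$$
and $\gamma=\min\{1/2,\sqrt{Bu/(64M)}\}$. Here $b\ge1$, because $g\ge5$ and $N\ge4$. Condition (b) holds, and $b/g$ is within absolute factors of $A$. Since $\lambda HA\le1$, (4) gives
$$\gamma Jw\ge c\lambda\min\Big\{A,\sqrt{\frac{duA}{M\log K}}\Big\}.$$
Apply Lemma A.5 with $u=1$ for planning and $u=n-1$ for estimation.

Finally, non-adaptivity entered only through the expected number of queries that trigger $\mathcal O$. The algorithm of Mutti et al. first samples uniformly. It then samples every assignment of each estimated parent set equally often, with the other coordinates uniform. Given the keys and the estimated graph, its expected number of such queries equals that of uniform sampling. So (5), and hence the theorem, applies to it as well. ∎
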